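# On the Logarithm-Free Rate-Distortion Bound for Wavelet Tree Coding: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cohen, Daubechies, Guleryuz, and Orchard showed that tree coding in a suitable wavelet basis attains squared $L^2$ error $D\le CR^{-2r}$ with $R$ bits for three families of signals on the unit interval. These are the balls of $B^r_{q,\infty}$ with $1/q<r+1/2$, a bounded piecewise-stationary process with Poisson jumps and $\mathcal C^{2r}$ local autocorrelation ($r\ge1$), and all signals whose threshold trees have size $O(\varepsilon^{-p})$, where $1/p=r+1/2$. For random signals, these quantities are averages. We give a short proof of the whole statement. The rate and the distortion of a one-pass coder are both bounded by a single sum of logarithms. One use of Jensen's inequality estimates this sum for the first two families, because the jump process satisfies the Besov coefficient bound in the mean with $q=1/r$. One integral estimates it for the third.**

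***Index Terms*—Besov spaces, piecewise-smooth processes, rate-distortion, tree coding, wavelets.**

## I. Introduction

A signal that is smooth away from a few singularities can be approximated well by a small number $N$ of wavelets, provided that they are chosen after looking at the signal. A coder must also describe that choice. Listing the indexes costs about $N\log N$ bits, and so an approximation error of order $N^{-2r}$ turns into a distortion of order $(R/\log R)^{-2r}$.

The main result of Cohen, Daubechies, Guleryuz, and Orchard [1, Propositions 8–11] is that a tree coder removes the logarithm. It does so on Besov balls, on the piecewise-smooth model (PSM) of Cohen and d'Ales [2], and whenever the trees produced by thresholding are small enough.

The proof in [1] has several stages. Tree sizes on Besov balls are estimated by splitting at a critical scale. The PSM is treated separately, by conditioning on the number of jumps and dividing the coefficients into two populations. The approximation error is then summed over a sequence of growing trees. Finally, a nested family of trees is transmitted, with a bit allocation for each layer.

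For deterministic smoothness balls, logarithm-free bounds go back to Birman and Solomyak [3]. Wavelet proofs were given by Cohen, Dahmen, Daubechies, and DeVore [4] using nested trees, by Birgé and Massart [5] using a prescribed number of coefficients at each scale, and by Kerkyacharian and Picard [6] using thresholding and replication. These works also treat error norms other than $L^2$. We know of no proof of the PSM coding bound other than those in [1].

Two observations let us drop the stages listed above. The first is that the bits and the error can be charged to each node separately. If $a_n$ measures the size of the coefficients at and below node $n$, then both are controlled by

$$\sum_n\log\left(1+a_n^2/\varepsilon^2\right),$$

where $\varepsilon$ is the quantizer step. Since the logarithm is concave, a moment bound on the coefficients is enough to estimate this sum. No trees have to be counted, and the bounds on tree size come out as a consequence.

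The second observation is that the PSM has only one population if the right moment is used. A wavelet supported in an interval of length $h$ meets a jump with probability $O(h)$, and its coefficient is then $O(h^{1/2})$. Otherwise the coefficient has mean-square size $O(h^{r+1/2})$. The two contributions to the $q$th moment are

$$h^{1+q/2}\qquad\text{and}\qquad h^{qr+q/2},$$

and they agree when $q=1/r$. For this exponent, the PSM obeys in the mean the same inequality as a function in $B^r_{q,\infty}$.

Several ingredients are borrowed. Signaling an empty subtree by one symbol is the zerotree idea [7], and tree coders without bit planes are used in practice [8]. Our integer code is of Elias type [9]. Suprema of coefficients over subtrees are a form of Jaffard's wavelet leaders [10], and sums of logarithms like the one above are familiar from Gaussian information theory [11]. Donoho and Johnstone [12] relaxed Besov constraints to moment constraints in statistical estimation. Luschgy and Pagès [13] obtained quantization rates from moments of Haar coefficients, of order higher than the distortion exponent, whereas we use a lower order. Aziznejad and Fageot [14] estimated moments of wavelet coefficients of compound Poisson noise. The summation (9) below is the one in [1, eqs. (90)–(91)], and the variance computation (11) comes from [2]. Both are proved here. Our contribution is the reduction of the entire theorem to one sum by means of the two observations.

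Section II states the result, and Sections III and IV prove it. Section V, which the main proof does not use, shows that for Besov balls and the PSM the tree can be replaced by scalar entropy coding. Section VI discusses scope and limitations. We adopt the following conventions.

- Throughout, $r>0$ and $1/p=r+1/2$, so that $0<p<2$. Logarithms are to base 2, and $\|\cdot\|$ is the norm of $L^2[0,1]$.
- A deterministic function is regarded as a process with a single realization. The expectation $E$ can then be deleted.
- The letter $C$ denotes constants that may depend on $r$, $q$, the basis, and the parameters of the PSM, but not on $\varepsilon$, $R$, or the size parameter $B$.
- As in [1], we leave out the single coefficient $c_0$ and assume that the decoder knows $\varepsilon$. Remark 7 accounts for both.

## II. Signal Classes and Main Result

### A. Wavelet Trees

Let $(g_n)_{n\ge0}$ be a real orthonormal wavelet basis of $L^2[0,1]$ in its natural order, and let $c_n=\langle f,g_n\rangle$. The $j$th band is $K_j=\{2^j,\dots,2^{j+1}-1\}$. We assume that each $g_n$, $n\in K_j$, is supported in an interval of length at most $W2^{-j}$, and that all but finitely many $g_n$ are orthogonal to the polynomials of degree at most $r$. The bases of [15] have these properties.

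The children of a node $n\ge1$ are $2n$ and $2n+1$. We write $m\succeq n$ if $m$ is $n$ or one of its descendants. Fix either of the two definitions

$$a_n=\sup_{m\succeq n}|c_m|\qquad\text{or}\qquad a_n=\Big(\sum_{m\succeq n}c_m^2\Big)^{1/2},$$

and put

$$T_\varepsilon=\{n\ge1:\ a_n\ge\varepsilon\}.$$

This set is finite, since $a_n\to0$, and it contains the ancestors of each of its nodes. The two definitions give the trees of Algorithms 1 and 2 of [1]. In both cases,

$$|c_n|\le a_n,\qquad a_n^q\le\sum_{m\succeq n}|c_m|^q\quad(0<q\le2).\tag{1}$$

### B. The Three Families

*Besov Balls:* Let $p<q\le\infty$. For sufficiently regular wavelets, the standard characterization of Besov spaces [16, Ch. 3] gives

$$\Big(2^{-j}\sum_{n\in K_j}|c_n|^q\Big)^{1/q}\le C\,\|f\|_{B^r_{q,\infty}}\,2^{-j/p},\qquad j\ge0,\tag{2}$$

with a maximum on the left if $q=\infty$. We assume such a basis. This is also the starting point in [1], and it is the only fact about Besov spaces that we use.

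*The PSM:* Here $r\ge1$. Jump points are drawn from a Poisson process of intensity $\mu$ on $[0,1]$. Given these points, the pieces of $f$ between them are independent copies of a centered stationary process with autocorrelation $\rho(t-u)$. Almost surely, $|f|\le M$. The function $\rho$ is $\mathcal C^{2r}$, so there is a polynomial $Q$ of degree at most $2r$ with

$$|\rho(\tau)-Q(\tau)|\le C|\tau|^{2r},\qquad|\tau|\le1.\tag{3}$$

*Signals With Small Trees:* These are the functions or processes, with realizations in $L^2$, for which

$$E(\#T_t)\le(B/t)^p\qquad\text{for all }t>0.\tag{4}$$

The coder, defined in Section III, has the step $\varepsilon$ as its only parameter. We denote its code length by $L_\varepsilon$ and its reconstruction by $\hat f_\varepsilon$.

**Proposition 1 (Main Result):** Suppose that one of the following holds.

a) $\|f\|_{B^r_{q,\infty}}\le B$, where $1/q<r+1/2$.

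b) $f$ is the PSM, in which case we set $B=1$.

c) $f$ satisfies (4).

Then, for every $\varepsilon>0$,

$$E(\#T_\varepsilon)\le C(B/\varepsilon)^p,\qquad E\Big\|f-\sum_{n\in T_\varepsilon}c_ng_n\Big\|^2\le CB^p\varepsilon^{2-p}.\tag{5}$$

Moreover, for every $R\ge2$ there is a step $\varepsilon$, depending only on $R$ and the class, such that

$$E(L_\varepsilon)\le R,\qquad E\|f-\hat f_\varepsilon\|^2\le CB^2R^{-2r}.\tag{6}$$

For deterministic classes, these bounds hold for every member, with the same $\varepsilon$ and $C$.

## III. One Sum for Both Rate and Distortion

Let $z_n$ be $c_n/\varepsilon$ rounded toward zero, and let $\hat f_\varepsilon=\varepsilon\sum_n z_ng_n$. By (1), $z_n=0$ outside $T_\varepsilon$.

An integer $z$ is written as a word $\gamma(z)$ consisting of a sign bit, then the binary digits of $|z|$, each preceded by a 1, and finally a 0. If $|z|$ has $b$ digits (none for $z=0$), this word has $2b+2$ bits. Define recursively

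$$w_n=\begin{cases}0,&n\notin T_\varepsilon,\\ 1\;\gamma(z_n)\;w_{2n}\;w_{2n+1},&n\in T_\varepsilon,\end{cases}$$

and transmit $w_1$. The decoder reads the leading flag. If it is 1, the decoder reads an integer and repeats the procedure for the two children. It thus recovers every $z_n$ and recognizes the end of the message.

**Proposition 2:** For $f\in L^2$, let $I_\varepsilon=\sum_{n\ge1}\log(1+a_n^2/\varepsilon^2)$. Then

$$\#T_\varepsilon\le I_\varepsilon,\qquad L_\varepsilon\le1+7I_\varepsilon,\qquad\|f-\hat f_\varepsilon\|^2\le\varepsilon^2I_\varepsilon.\tag{7}$$

*Proof:* Put $x_n=a_n^2/\varepsilon^2$. For $n\in T_\varepsilon$ we have $\log(1+x_n)\ge1$, which gives the first bound.

Charge to each $n\in T_\varepsilon$ the word $\gamma(z_n)$ and the flags of its two children. This accounts for every bit but the first. Since $|z_n|$ has at most $1+\frac12\log x_n$ digits, the charge is at most $6+\log x_n\le7\log(1+x_n)$.

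Finally, for every $n$,

$$|c_n-\varepsilon z_n|^2\le\varepsilon^2\min(1,x_n)\le\varepsilon^2\log(1+x_n).\qquad\square$$

## IV. Estimating the Sum

It remains to show that $E(I_\varepsilon)\le CN$, where from now on $N=(B/\varepsilon)^p$.

### A. A Moment Condition

**Proposition 3:** Suppose that, for some $q\in(p,2]$,

$$2^{-j}\sum_{n\in K_j}E|c_n|^q\le B^q\,2^{-jq/p},\qquad j\ge0.\tag{8}$$

Then $E(I_\varepsilon)\le CN$.

*Proof:* Let $s=q/p>1$. The subtrees rooted in $K_j$ are disjoint, so (1) and (8) give

$$2^{-j}\sum_{n\in K_j}E(a_n/\varepsilon)^q\le2^{-j}N^s\sum_{l\ge j}2^{l(1-s)}=C(N2^{-j})^s.\tag{9}$$

Use $1+x^2\le(1+x^q)^{2/q}$, and apply Jensen's inequality to the average over realizations and over $n\in K_j$. This yields

$$\frac q2\,E(I_\varepsilon)\le\sum_{j\ge0}2^j\log\big(1+C(N2^{-j})^s\big)\le2\int_0^\infty\log\big(1+C(N/x)^s\big)\,dx=C'N.\tag{10}$$

Here the $j$th term is compared with the integral over $[2^{j-1},2^j]$, and the integral converges because $s>1$. $\square$

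### B. Besov Balls and the PSM

The left side of (2) is nondecreasing in $q$. Hence a) implies (8), with exponent $\min(q,2)$ and with $CB$ in place of $B$. The PSM satisfies the same condition.

**Proposition 4:** The PSM satisfies (8) with $q=1/r$ and some finite $B$.

*Proof:* Note that $p<1/r\le1$. The finitely many $g_n$ without vanishing moments are harmless, since $|c_n|\le M$. For any other $n\in K_j$, let $S$ be an interval of length at most $h=W2^{-j}$ supporting $g_n$. By the Schwarz inequality, $\int|g_n|\le h^{1/2}$.

The probability that $S$ contains a jump is at most $\mu h$, and we always have $|c_n|\le Mh^{1/2}$.

Now condition on any configuration of jumps that avoids $S$. Each monomial of $Q(t-u)$ has degree at most $r$ in one of the two variables, so it integrates to zero against $g_n(t)g_n(u)$. By (3),

$$E(c_n^2\mid\text{jumps})=\iint(\rho-Q)(t-u)\,g_n(t)g_n(u)\,dt\,du\le Ch^{2r+1}.\tag{11}$$

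Since $q\le2$ and $qr=1$, the two cases together give

$$E|c_n|^q\le\mu h\,(Mh^{1/2})^q+(Ch^{2r+1})^{q/2}=C'h^{q/p}.\qquad\square$$

### C. Signals With Small Trees

**Proposition 5:** Condition (4) implies $E(I_\varepsilon)\le CN$.

*Proof:* The $n$th term of $I_\varepsilon$ is at least $u>0$ exactly when $a_n\ge\varepsilon\sqrt{2^u-1}$. Therefore

$$E(I_\varepsilon)=\int_0^\infty E\big(\#T_{\varepsilon\sqrt{2^u-1}}\big)\,du\le N\int_0^\infty(2^u-1)^{-p/2}\,du.$$

The last integral is finite because $0<p<2$. $\square$

### D. Proof of Proposition 1

In all three cases, $E(I_\varepsilon)\le A(B/\varepsilon)^p$ for a constant $A$. Then (5) follows from (7), since $\hat f_\varepsilon$ lies in the span of $\{g_n:n\in T_\varepsilon\}$ and the orthogonal projection is at least as close to $f$.

For (6), choose $\varepsilon$ so that $7A(B/\varepsilon)^p=R-1$. By (7), $E(L_\varepsilon)\le R$ and

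$$E\|f-\hat f_\varepsilon\|^2\le\varepsilon^2(R-1)/7=CB^2(R-1)^{1-2/p}\le C'B^2R^{-2r}.\qquad\square$$

**Remark 6:** The proof applies to the layered coder of [1, Sec. V-B] as well. A node of $T_\varepsilon$ belongs to at most $1+\log(a_n/\varepsilon)$ of the trees $T_{2^l\varepsilon}$, $l\ge0$. That coder therefore spends $O(1+\log(a_n/\varepsilon))$ bits on the node, addresses included. Its error on any coefficient is at most $\min(\varepsilon,a_n)$. So (7) holds for it with other constants, and we recover Propositions 10 and 11 of [1] for the original coder.

Proposition 9 of [1] is (5) for the PSM. To obtain Proposition 8 of [1] for a budget of $m$ nodes, choose $\varepsilon$ with $A(B/\varepsilon)^p=m$. The tree selected by either algorithm then contains $T_\varepsilon$, so its squared error is at most $\varepsilon^2m=CB^2m^{-2r}$.

**Remark 7:** To include $c_0$, send $\gamma(z_0)$ first. With $y=\log(1+c_0^2/\varepsilon^2)$, this adds at most $4+y$ bits and a squared error of at most $\varepsilon^2y$. If $E(c_0^2)\le CB^2$, as in cases a) and b), then $E(y)\le\log(1+CN^{2/p})\le C'N$, and (6) remains true for $R\ge6$. If the decoder does not know the step, round it up to a power $2^{-k}$ and send $\gamma(k)$, which costs $O(\log(2+|k|))$ bits.

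## V. Coding Without Trees

In [1, Sec. IV], the PSM bound is also obtained by scalar quantization and entropy coding in each band, with the parameters of the process known to the coder. Condition (8) gives a short proof that a coder of this type suffices. For Besov balls, the related use of scalar quantization with run-length coding is noted in [17].

**Proposition 8:** Suppose that (8) holds with $q\in(p,2]$, and that $r$, $q$, and $B$ are known to the encoder and decoder. Then (6) is also attained by entropy coding the $z_n$ as independent symbols, with one fixed set of probabilities per band.

*Proof:* The reconstruction is unchanged, so it suffices to bound the mean code length by $1+CN$. Let $v_j=N2^{-j}$, and in band $j$ use

$$P_j(0)=\frac1{1+4v_j^2},\qquad P_j(z)=\frac{v_j^2z^{-2}}{1+4v_j^2}\quad(z\ne0).$$

These numbers sum to at most 1. Their product $P=\prod_j\prod_{n\in K_j}P_j(z_n)$ is positive on the finitely supported integer sequences and has total mass at most 1. By the converse of Kraft's inequality for countable sets [11, Ch. 5], there is a prefix code with lengths at most $1-\log P$.

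Let $s=q/p$, and fix $\eta\in(0,q]$ with $s-\eta>1$. For $z\ne0$ we have $(|z|/v_j)^\eta\le v_j^{-\eta}|z|^q$. Hence, for every integer $z$,

$$-\log P_j(z)\le\log(1+4v_j^2)+\frac2\eta\log\big(1+v_j^{-\eta}|z|^q\big).$$

By (8), the average of $E|z_n|^q$ over $K_j$ is at most $v_j^s$. Jensen's inequality bounds the mean length by

$$1+\sum_{j\ge0}2^j\Big[\log(1+4v_j^2)+\frac2\eta\log(1+v_j^{s-\eta})\Big].$$

Both exponents exceed 1, so the integral comparison in (10) bounds this by $1+CN$. $\square$

## VI. Scope, Limitations, and Conclusion

Propositions 1–5, with Remark 6, recover the tree approximation and coding results of [1] under the same hypotheses. The proof also gives (5) and (6) for every process that satisfies (8). In particular, it uses neither the independence of the pieces of the PSM nor the full Poisson law. The jumps need only meet each interval $S$ with probability $O(|S|)$.

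It is observed in [1, Sec. V-A] that the PSM could be reduced to the Besov case if $E\|f\|^2_{B^r_{q,\infty}}$ were finite for some $q>p$, and that this appears to fail. Condition (8) avoids the obstacle. It takes the expectation of a $q$th power, and does so before the supremum over scales.

As in the corresponding propositions of [1], we have considered one-dimensional signals, $L^2$ error, and mean code length for random signals. The one-pass coder is not progressive, unlike that of [4]. Proposition 8 uses its own probabilities, not the Gaussian mixture of [1, Sec. IV]. We have not revisited the secondary estimates of [1] for weak Besov spaces, which retain a logarithm, and we prove no lower bounds.

## References

[1] A. Cohen, I. Daubechies, O. G. Guleryuz, and M. T. Orchard, "On the importance of combining wavelet-based nonlinear approximation with coding strategies," *IEEE Trans. Inform. Theory*, vol. 48, no. 7, pp. 1895–1921, 2002.

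[2] A. Cohen and J.-P. d'Ales, "Nonlinear approximation of random functions," *SIAM J. Appl. Math.*, vol. 57, no. 2, pp. 518–540, 1997.

[3] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, pp. 331–355, 1967.

[4] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, "Tree approximation and optimal encoding," *Appl. Comput. Harmon. Anal.*, vol. 11, pp. 192–226, 2001.

[5] L. Birgé and P. Massart, "An adaptive compression algorithm in Besov spaces," *Constr. Approx.*, vol. 16, pp. 1–36, 2000.

[6] G. Kerkyacharian and D. Picard, "Replicant compression coding in Besov spaces," *ESAIM Probab. Stat.*, vol. 7, pp. 239–250, 2003.

[7] J. M. Shapiro, "Embedded image coding using zerotrees of wavelet coefficients," *IEEE Trans. Signal Processing*, vol. 41, pp. 3445–3462, 1993.

[8] Y. Cho and W. A. Pearlman, "Hierarchical dynamic range coding of wavelet subbands for fast and efficient image compression," Rensselaer Polytechnic Institute, CIPR Tech. Rep. TR-2007-4, 2007.

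[9] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inform. Theory*, vol. 21, pp. 194–203, 1975.

[10] S. Jaffard, "Wavelet techniques in multifractal analysis," in *Proc. Sympos. Pure Math.*, vol. 72, part 2. Providence, RI: Amer. Math. Soc., 2004.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.

[12] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, no. 3, pp. 879–921, 1998.

[13] H. Luschgy and G. Pagès, "Functional quantization rate and mean regularity of processes with an application to Lévy processes," *Ann. Appl. Probab.*, vol. 18, no. 2, pp. 427–469, 2008.

[14] S. Aziznejad and J. Fageot, "Wavelet analysis of the Besov regularity of Lévy white noises," arXiv:1801.09245, 2018.

[15] A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Appl. Comput. Harmon. Anal.*, vol. 1, pp. 54–81, 1993.

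[16] A. Cohen, *Numerical Analysis of Wavelet Methods*. Amsterdam, The Netherlands: Elsevier, 2003.

[17] D. L. Donoho, "Emerging applications of geometric multiscale analysis," in *Proc. Int. Congr. Mathematicians*, 2002, arXiv:math/0212395.
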